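\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\XC}{\mathcal{X}}
\newcommand{\YC}{\mathcal{Y}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SSS}{\mathbb{S}}
\newcommand{\mf}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
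\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assE}{Assumption (E)}
\newtheorem*{assS}{Assumption (S)}
\numberwithin{equation}{section}

\title{Exact Average-Case Rates for Estimating Fr\'echet Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Close to a distribution with several Fr\'echet means, no estimator is uniformly accurate at any sample size. We determine how often this matters. For an arbitrary honest generalized Fr\'echet mean on a compact space, under mild regularity conditions and for a population drawn from a diffuse prior, the optimal probability of missing the mean by a fixed small distance is of exact order $n^{-\kappa/2}$. The empirical mean attains this order. The exponent is an integer: $\kappa-1$ is the lowest degree in which a sublevel set of some Fr\'echet function has nontrivial homotopy. For smooth losses the mean squared error is accordingly of order $n^{-1/2}$, $n^{-1}\log n$ or $n^{-1}$, and nothing in between occurs. The slowest rate is hard to avoid. On compact symmetric spaces, the only invariant means that avoid it are the standard extrinsic means on symmetric R-spaces, and diffusion means never do. On closed orientable surfaces of genus at least two, no smooth nondegenerate loss avoids it.
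\end{abstract}

\section{Introduction}

Directions, rotations, shapes and probability distributions are common forms of data, and none of them can be averaged by simply adding and dividing without losing their geometry. Following \citet{frechet1948}, one instead describes the location of a distribution $P$ by the minimizers of an expected loss,
\[
\mf(P)=\argmin_{x\in\XC}\EE_{Y\sim P}[\rho(x,Y)],
\]
and estimates them by the minimizers for the empirical measure $P_n$ of an i.i.d.\ sample. The loss $\rho$ is the statistician's choice. Squared geodesic and chordal distances give \emph{intrinsic} and \emph{extrinsic means} \citep{bp2003}, the Procrustes distance gives \emph{Procrustes means} \citep{dm2016}, and the logarithm of the heat kernel gives \emph{diffusion means} \citep{ehhs2023}.

Convergence rates for empirical means are usually derived from a \emph{variance inequality}, that is, from growth of the expected loss around its minimizer \citep{schoetz2019,alp2020,lprs2023}. When this growth degenerates, convergence is slower than parametric, which is known as \emph{smeariness} \citep{hh2015,eh2019}. When it almost degenerates, the mean squared error multiplied by $n$ is large over a long range of sample sizes, which is known as \emph{finite sample smeariness} \citep{heh2020}.

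\citet{heh2024} showed that a better estimator cannot remove such effects. If $\mf(P)$ has more than one element, then the minimax error over any neighborhood of $P$ is bounded below independently of $n$. This verdict is the same for intrinsic, extrinsic, Procrustes and diffusion means. Yet the same authors observe that extrinsic and diffusion means appear to be affected less often. The available genericity results do not decide whether this is so. For intrinsic means, almost every sample has a unique mean \citep{am2014}, while on closed manifolds the distributions with unique means and those with non-unique means are both dense \citep{hl2026}.

\paragraph*{Contribution of this work.}
We ask what fraction of all populations is affected at sample size $n$, and how that fraction depends on the loss. The answer (Theorem~\ref{thm:main}) is $n^{-\kappa/2}$, up to constants, for an integer $\kappa$ that can be read off from the sublevel sets of the expected losses. It is the same for all priors in a broad class, and it requires neither differentiability nor a variance inequality. In particular, a statistical and an algorithmic property turn out to be equivalent: the fraction is $o(n^{-1/2})$ exactly when no expected loss has two separate valleys (Corollary~\ref{cor:gap}). For smooth losses we also find the exact order of all moments $p>1$ of the error (Theorem~\ref{thm:moments}). We then ask when a loss with $\kappa\ge2$ exists. Theorem~\ref{thm:sym} identifies all invariant ones on compact symmetric spaces. Theorem~\ref{thm:surf} shows that on closed orientable surfaces of genus at least two there is no smooth nondegenerate one at all.

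\paragraph*{Outline.}
Section~\ref{sec:main} states these results and proves Theorem~\ref{thm:main}. Section~\ref{sec:ex} computes $\kappa$ for the common notions of mean, and Section~\ref{sec:disc} discusses consequences and limitations. The remaining proofs are in the appendix.

\paragraph*{Notation.}
The data space $\YC$ and the descriptor space $(\XC,d)$ are compact metric spaces with more than one point. The set $\PC(\YC)$ of Borel probability measures carries the weak topology, metrized by the Wasserstein distance $W_1$. We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$, and $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$ for all $n\ge2$.

\section{Main Results}\label{sec:main}

We allow the descriptor space to differ from the data space, as in \citet{huckemann2011}.

\begin{definition}[Generalized Fr\'echet means]
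Let $\rho\colon\XC\times\YC\to\RR$ be continuous. The \emph{Fr\'echet function} of $P\in\PC(\YC)$ is $F_P=\int\rho(\cdot,y)\,\dif P(y)$, and $\mf(P)$ is its set of minimizers. The loss $\rho$ is \emph{honest} if there is a continuous map $\XC\to\PC(\YC)$, $x\mapsto D_x$, with $\mf(D_x)=\{x\}$ for all $x$.
\end{definition}

\begin{remark}[Honesty]
For $\YC=\XC$ and $D_x=\delta_x$ this is the notion introduced by \citet{heh2024}. The definition also covers principal subspaces, and maximum likelihood in an identifiable model $(D_x)$ with positive, jointly continuous densities, where $P$ need not belong to the model.
\end{remark}

All losses below are continuous and honest. The set $\{(P,x):x\in\mf(P)\}$ is compact, so we may fix a Borel selection $\bar P\in\mf(P)$. The following number governs all our results.

\begin{definition}[Connectivity index]
For $U\subseteq\XC$ let $\kappa(U)$ be the least integer $q\ge1$ such that some continuous map $\SSS^{q-1}\to U$ does not extend to a continuous map from the closed $q$-ball to $U$, and let $\kappa(U)=\infty$ if there is no such $q$. The \emph{connectivity index} of $\rho$ is
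\[
\kappa=\kappa(\rho):=\min\big\{\kappa(\{F_P<t\}) : P\in\PC(\YC),\ t\in\RR\big\}.
\]
\end{definition}

Thus $\kappa\ge2$ means that all open sublevel sets are path connected, and $\kappa\ge3$ that they are also simply connected. Always $\kappa(\rho)\le\kappa(\XC)$. For a closed $m$-manifold, $\kappa(\XC)\le m+1$ by the Hurewicz theorem.

To speak of a fraction of all populations we need a prior. Let $A_1,\dots,A_N$ be a Borel partition of $\YC$, and let $Q_i$ be a probability measure concentrated on $A_i$. We call the partition \emph{fine} if its cells have small diameter. We write $\Theta\subset\RR^N$ for the open probability simplex, $H=\{u\in\RR^N:\sum_iu_i=0\}$ for its tangent space, and
\[
P_\theta=\sum_{i=1}^N\theta_iQ_i\quad(\theta\in\Theta),\qquad F_u=\sum_{i=1}^Nu_iF_{Q_i}\quad(u\in\RR^N).
\]

\begin{definition}[Diffuse prior]\label{def:prior}
A probability measure $\Pi$ on $\PC(\YC)$ is \emph{diffuse} if there are arbitrarily fine partitions for which $P\sim\Pi$ can be represented as $P=P_\theta$ in the following way. The measures $Q_i$ are functions of a random element $Z$, and given $Z$ the vector $\theta$ has a positive continuous density $\pi_Z$ on $\Theta$ with
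\begin{equation}\label{eq:prior}
\EE\Big[\sup_{\theta\in\Theta}\pi_Z(\theta)\,(\min\nolimits_i\theta_i)^{-q}\Big]<\infty\qquad\text{for all }q\in\NN.
\end{equation}
\end{definition}

\begin{example}[Logistic Gaussian priors]\label{ex:prior}
Let $\nu\in\PC(\YC)$ have full support, and let $\mathcal A_1,\mathcal A_2,\dots$ be finite partitions into sets of positive $\nu$-measure with mesh tending to zero. Take i.i.d.\ standard normal variables $\xi_{l,A}$ and numbers $\sigma_l>0$ with $\sum_l\sigma_l\sqrt{\log(2|\mathcal A_l|)}<\infty$. Put $W=\sum_l\sigma_l\sum_{A\in\mathcal A_l}\xi_{l,A}\mathbf 1_A$. The law of the random measure $\dif P\propto e^W\dif\nu$ is diffuse, as verified in the appendix.
\end{example}

From now on $\Pi$ is diffuse, and $\PP$ and $\EE$ refer to drawing $P\sim\Pi$ and then an i.i.d.\ sample $Y_1,\dots,Y_n\sim P$. We write $\bar P_n$ for a measurable selection from $\mf(P_n)$, and $\hat P_n$ for an arbitrary $\XC$-valued estimator, which may depend on $\Pi$.

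\begin{assE}
$\XC$ is an absolute neighborhood retract, and
\[
e_n:=\sup_{P\in\PC(\YC)}\EE_P\|F_{P_n}-F_P\|_\infty\le Cn^{-1/2}.
\]
\end{assE}

Compact manifolds and triangulable compact spaces are absolute neighborhood retracts. The bound on $e_n$ holds whenever $\XC$ has polynomial covering numbers and $\rho(\cdot,y)$ is H\"older continuous uniformly in $y$ \citep[Section~2.14]{vw1996}.

\begin{theorem}[Exact rate]\label{thm:main}
Under Assumption~(E), the mean is unique for $\Pi$-almost every $P$. If $\kappa<\infty$, then for every sufficiently small $r>0$,
\[
\inf_{\hat P_n}\PP\big(d(\hat P_n,\bar P)>r\big)\;\asymp\;\PP\big(d(\bar P_n,\bar P)>r\big)\;\asymp\;n^{-\kappa/2}.
\]
If $\kappa=\infty$, then $\PP(d(\bar P_n,\bar P)>r)$ decays faster than every power of $n$, for every $r>0$.
\end{theorem}

Since $\kappa$ is an integer, there is a gap between the two slowest rates.

\begin{corollary}\label{cor:gap}
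Under Assumption~(E), the following are equivalent.
\begin{enumerate}
\item[(i)] Every open sublevel set of every Fr\'echet function is connected.
\item[(ii)] Some estimator satisfies $\PP(d(\hat P_n,\bar P)>r)=o(n^{-1/2})$ for all $r>0$.
\item[(iii)] The empirical mean satisfies $\PP(d(\bar P_n,\bar P)>r)=O(n^{-1})$ for all $r>0$.
\end{enumerate}
\end{corollary}

For smooth losses we can control errors of all sizes at once.

\begin{assS}
$\XC$ is a closed connected Riemannian manifold with geodesic distance $d$, all $x$-derivatives of $\rho$ exist and are continuous on $\XC\times\YC$, and $F_{D_x}$ has a positive definite Hessian at $x$ for every $x$.
\end{assS}

Assumption~(S) implies Assumption~(E).

\begin{theorem}[Exact moments]\label{thm:moments}
Under Assumption~(S), for every $p>1$,
\[
\inf_{\hat P_n}\EE\big[d^p(\hat P_n,\bar P)\big]\;\asymp\;\EE\big[d^p(\bar P_n,\bar P)\big]\;\asymp\;
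\begin{cases}
n^{-p/2}&\text{if }p<\kappa,\\
n^{-p/2}\log n&\text{if }p=\kappa,\\
n^{-\kappa/2}&\text{if }p>\kappa.
\end{cases}
\]
\end{theorem}

The case $p=2$ measures finite sample smeariness on average. The quantity $n\,\EE[d^2(\bar P_n,\bar P)]$ grows like $\sqrt n$ if $\kappa=1$, grows like $\log n$ if $\kappa=2$, and stays bounded if $\kappa\ge3$. One would therefore like to choose a loss with $\kappa(\rho)=\kappa(\XC)$. The next two results show how restrictive even $\kappa(\rho)\ge2$ is.

A submanifold of Euclidean space is \emph{extrinsically symmetric} if it is invariant under the reflection in each of its affine normal spaces. The compact connected ones lie in spheres and are the standard embeddings of symmetric R-spaces \citep{ferus1980}.

\begin{theorem}[Symmetric spaces]\label{thm:sym}
Let $\XC=\YC$ be a compact connected Riemannian symmetric space and $D_x=\delta_x$. Suppose that $\rho(sx,sy)=\rho(x,y)$ for every geodesic symmetry $s$. If
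\begin{equation}\label{eq:extr}
\rho(x,y)=\mathrm{const}+|\iota(x)-\iota(y)|^2
\end{equation}
for a smooth embedding $\iota$ with extrinsically symmetric image, then $\kappa(\rho)=\kappa(\XC)$. In every other case $\kappa(\rho)=1$.
\end{theorem}

\begin{theorem}[Surfaces]\label{thm:surf}
Let $\XC$ be a closed orientable surface of genus at least two. Then $\kappa(\rho)=1$ for every data space $\YC$ and every loss satisfying Assumption~(S).
\end{theorem}

These surfaces have $\kappa(\XC)=2$, as does the torus, on which the extrinsic mean has index $2$. So the best rate available to smooth Fr\'echet means is not determined by the connectivity of the space.

\begin{remark}[Comparison with \citealt{heh2024}]
Their bound concerns the worst population near a given distribution with non-unique means. Theorem~\ref{thm:main} measures the set of populations at which estimation fails, and the bound is matched by an estimator. Our lower bound applies their two-point argument along a grid of populations. It does not use \eqref{eq:prior}, so it also holds for Dirichlet processes whose base measure has full support.
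\end{remark}

\begin{remark}[Related ideas]\label{rmk:credit}
Topological obstructions to continuous means are classical \citep{egh1962}. \citet{ellis2013} uses them to bound from below the dimension of the singular sets of statistical procedures, including location on spheres, and relates this dimension to the chance of observing nearby data; see \citet{demmel1988} for that principle in numerical analysis. Our lower bound is a decision-theoretic form of this idea. The main new point is the converse, that connectivity of sublevel sets alone makes instability rare. Its last step is a continuous isolation lemma in the spirit of \citet{mvv1987} and \citet{rt2009}.

Theorems~\ref{thm:sym} and~\ref{thm:surf} draw on the theory of tight immersions, in particular on the second-order argument of \citet{kuiper1970}. Tight equivariant embeddings of symmetric spaces were characterized by \citet{kelly1972} and \citet{ferus1982}, and Theorem~\ref{thm:sym} transfers this characterization to arbitrary continuous losses. The closest predecessor of Theorem~\ref{thm:surf} is due to \citet{banchoff1970}: a closed smooth surface in $\RR^3$ that every sphere cuts into at most two pieces is a round sphere or a Dupin cyclide. We borrow the use of curvature circles from that theory. Here, however, the loss is arbitrary, and only a convex cone of functions is known to have connected sublevel sets.
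\end{remark}

We turn to the proof of Theorem~\ref{thm:main}, starting with the upper bound. Write
\[
\mf_\eps(P)=\{x\in\XC:F_P(x)\le\min F_P+\eps\}.
\]
An affine rescaling lets us assume $0\le\rho\le1$. Given a partition and measures $Q_i$, let $j(x)$ be the orthogonal projection of $(F_{Q_i}(x))_{i\le N}$ onto $H$. Then $F_{\theta+u}=F_\theta+\langle u,j\rangle$ for $u\in H$, and $\diam j(\XC)\le\sqrt N$. Call points $x_0,\dots,x_q$ \emph{$\eta$-independent} if, for $1\le l\le q$, the vector $j(x_l)$ has distance at least $\eta$ from the affine hull of $j(x_0),\dots,j(x_{l-1})$.

The key lemma says that two distant near-minimizers force $\kappa+1$ independent ones.

\begin{lemma}[Near-minimizers multiply]\label{lem:fat}
Let $r>0$ and let $q\le\kappa$ be a positive integer. There is $\eta>0$ such that the following holds for all sufficiently fine partitions and all $Q_1,\dots,Q_N$. If $0<\eps\le2\eta$, $\min_i\theta_i>2\sqrt N\eps/\eta^2$ and $\diam\mf_\eps(P_\theta)\ge r$, then $\mf_{2\eps}(P_\theta)$ contains $\eta$-independent points $x_0,\dots,x_q$.
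\end{lemma}

\begin{proof}
We may assume $r\le\diam\XC$. By honesty and compactness,
\[
\omega:=\min\{F_{D_s}(x)-F_{D_s}(s):d(x,s)\ge r/2\}>0.
\]
Put $\eta=\omega/16$, and let the partition be so fine that each $\rho(x,\cdot)$ varies by at most $\eta$ on each cell. Choose $x_0,x_1\in\mf_\eps(P_\theta)$ with $d(x_0,x_1)\ge r$ and set $b=\frac12(j(x_0)+j(x_1))$.

\emph{Step 1: the midpoint is far from $j(\XC)$.} For $s\in\XC$ let $\Delta=\frac12(\rho(x_0,\cdot)+\rho(x_1,\cdot))-\rho(s,\cdot)$. One of $x_0,x_1$ has distance at least $r/2$ from $s$, so $\int\Delta\,\dif D_s\ge8\eta$. Since $\Delta$ varies by at most $2\eta$ on each cell, $\int\Delta\,\dif Q_i\ge6\eta$ for some $i$. On the other hand $\int\Delta\,\dif P_\theta\le\eps\le2\eta$, so $\int\Delta\,\dif Q_{i'}\le2\eta$ for some $i'$. Two coordinates of $b-j(s)$ therefore differ by at least $4\eta$, and
\begin{equation}\label{eq:far}
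|j(s)-b|\ge2\eta\qquad\text{for all }s\in\XC.
\end{equation}
Taking $s=x_0$ shows that $x_0,x_1$ are $\eta$-independent.

\emph{Step 2: a continuous near-minimizer.} Suppose $x_0,\dots,x_l$ have been found, with $1\le l<q$. Let $E\subseteq H$ be the $l$-dimensional span of the vectors $j(x_i)-j(x_0)$. Put $\beta=2\eps/\eta^2$, and let $B\subset E$ be the closed ball of radius $\beta\sqrt N$ about $0$. Then $\theta+B\subset\Theta$. With $G_u=F_{\theta+u}-\min F_{\theta+u}$, we claim that there is a continuous map $s\colon B\to\XC$ with $G_u(s(u))\le\eps$ for all $u\in B$.

Let $\delta=\eps/(l+2)$. Triangulate $B$ so finely that $\|G_u-G_{u'}\|_\infty<\delta$ whenever $u,u'$ lie in a common simplex, and pick a point $u_\sigma$ in each simplex $\sigma$. We define $s$ skeleton by skeleton so that each $i$-simplex $\sigma$ is mapped into
\[
U_\sigma=\{G_{u_\sigma}<(i+1)\delta\}.
\]
At vertices take minimizers. If $s$ is defined on the $(i-1)$-skeleton, then it maps the boundary of each $i$-simplex $\sigma$ into $U_\sigma$. This is an open sublevel set of a Fr\'echet function and $i\le l<\kappa$, so $s$ extends over $\sigma$ within $U_\sigma$. In the end $G_u(s(u))<(l+2)\delta=\eps$ on $B$.

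\emph{Step 3: a fixed point.} Let $p_E$ be the orthogonal projection onto $E$. The map $u\mapsto\beta\,p_E(j(s(u))-b)$ sends $B$ continuously into $B$, so by Brouwer's theorem it has a fixed point $u$. The point $x_{l+1}=s(u)$ satisfies
\[
F_{\theta+u}(x_{l+1})\le\tfrac12\big(F_{\theta+u}(x_0)+F_{\theta+u}(x_1)\big)+\eps\le\min F_\theta+\langle u,b\rangle+2\eps .
\]
By the fixed point equation this reads
\[
F_\theta(x_{l+1})+\beta\,|p_E(j(x_{l+1})-b)|^2\le\min F_\theta+2\eps .
\]
Hence $x_{l+1}\in\mf_{2\eps}(P_\theta)$ and $|p_E(j(x_{l+1})-b)|\le\eta$. By \eqref{eq:far}, $j(x_{l+1})$ has distance at least $\eta$ from $b+E$, which is the affine hull of $j(x_0),\dots,j(x_l)$.
\end{proof}

\begin{proposition}[Isolation]\label{prop:iso}
For $r>0$ and a positive integer $q\le\kappa$ there is $C$ such that
\[
\Pi\big(\diam\mf_\eps(P)\ge r\big)\le C\eps^q\qquad\text{for all }\eps>0.
\]
\end{proposition}

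\begin{proof}
Take a partition from Definition~\ref{def:prior} to which Lemma~\ref{lem:fat} applies. We may assume $\eps\le2\eta$. By \eqref{eq:prior}, the event $\min_i\theta_i\le2\sqrt N\eps/\eta^2$ has probability at most $C\eps^q$, and $\EE\sup\pi_Z<\infty$. It thus suffices to show, uniformly in $Q_1,\dots,Q_N$, that the set of $\theta\in\Theta$ for which $\mf_{2\eps}(P_\theta)$ contains $q+1$ $\eta$-independent points has volume at most $C\eps^q$.

Put $\sigma=\eta^q(qN)^{-(q-1)/2}$ and $\zeta=\sigma/(4\sqrt q)$. Cover $\XC$ by nonempty compact sets $B_a$ with $\diam j(B_a)\le\zeta$, whose number is bounded in terms of $N$ and $\zeta$. The functions $V_a(\theta)=\min_{B_a}F_\theta$ satisfy
\begin{equation}\label{eq:lin}
|V_a(\theta+u)-V_a(\theta)-\langle u,j(x)\rangle|\le\zeta|u|\qquad(u\in H,\ x\in B_a).
\end{equation}
Consider indices $a_0,\dots,a_q$ for which $\eta$-independent points $x_l\in B_{a_l}$ exist, and fix such points. Let $E$ be the span of the vectors $j(x_l)-j(x_0)$. The linear map $E\to\RR^q$, $u\mapsto(\langle u,j(x_l)-j(x_0)\rangle)_{l=1}^q$, has determinant at least $\eta^q$ in absolute value and norm at most $\sqrt{qN}$. Its singular values are therefore at least $\sigma$. By \eqref{eq:lin}, the map $\Phi=(V_{a_l}-V_{a_0})_{l=1}^q$ satisfies
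\[
|\Phi(\theta+u)-\Phi(\theta)|\ge(\sigma-2\zeta\sqrt q)|u|=\sigma|u|/2\qquad(u\in E).
\]
If $\mf_{2\eps}(P_\theta)$ meets every $B_{a_l}$, then $|\Phi(\theta)|\le2\eps\sqrt q$. The set of such $\theta$ meets each translate of the $q$-dimensional space $E$ in a set of diameter at most $8\eps\sqrt q/\sigma$. By Fubini's theorem its volume is at most $C\eps^q$. Summing over $a_0,\dots,a_q$ completes the proof.
\end{proof}

The lower bound is stated so that it also serves for Theorem~\ref{thm:moments}.

\begin{proposition}[Lower bound]\label{prop:low}
Let $\XC$ be an absolute neighborhood retract and $\kappa<\infty$. There are $r_0,c>0$ such that, for all $n$ and all estimators,
\begin{align}
\PP\big(d(\hat P_n,\bar P)>r_0/2\big)&\ge c\,n^{-\kappa/2},\label{eq:low1}\\
\EE\big(d(\hat P_n,\bar P)-s\big)_+&\ge c\,n^{-\kappa/2}s^{1-\kappa}\qquad\text{for }\frac{r_0}{4\sqrt n}\le s\le\frac{r_0}4.\label{eq:low2}
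\end{align}
\end{proposition}

\begin{proof}
Let $I=[0,1]^\kappa$, with center $z_0$. Choose $U=\{F_{P_0}<t\}$ and a continuous map $f\colon\partial I\to U$ that does not extend to a map $I\to U$. The set $K=\{F_{P_0}\le\max F_{P_0}\circ f\}$ is compact and lies in $U$. Embed $\XC$ isometrically in a Banach space. For some $\delta>0$, a retraction $R$ of a neighborhood onto $\XC$ maps the $\delta$-neighborhood of $K$ into $U$. Put $r_0=\delta/(4\kappa)$.

\emph{Step 1: a cube of populations.} Define a continuous map $\Gamma\colon I\to\PC(\YC)$ by
\[
\Gamma((1-a)z+az_0)=(1-a)D_{f(z)}+aP_0\qquad(z\in\partial I,\ 0\le a\le1).
\]
Since $f(z)$ is the unique minimizer of $F_{D_{f(z)}}$, every mean $x$ of this measure satisfies $F_{P_0}(x)\le F_{P_0}(f(z))$. So $\mf(\Gamma(z))\subseteq K$ on $I$ and $\mf(\Gamma(z))=\{f(z)\}$ on $\partial I$. By compactness there is $\eta>0$ such that $W_1(P,\Gamma(z))\le\eta$ forces $\bar P$ to lie within $\delta/4$ of $K$, and within $\delta/4$ of $f(z)$ if $z\in\partial I$.

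Take a partition from Definition~\ref{def:prior} with mesh at most $\eta/4$. There is a Lipschitz map $\gamma\colon I\to\Theta$ with $W_1(P_{\gamma(z)},\Gamma(z))\le\eta/2$ for all $z$ and all $Q_1,\dots,Q_N$. To obtain it, interpolate the vectors $(\Gamma(z)(A_i))_i$ over a fine grid and mix in a small multiple of the uniform weights. Choose a closed ball $B\subset H$ about $0$ so small that $\Theta_0=\gamma(I)+B$ lies in $\Theta$ and $W_1(P_{\gamma(z)+u},\Gamma(z))\le\eta$ for all $u\in B$. We now condition on $Z$ and write $T(\theta)$ for the selected mean of $P_\theta$.

\emph{Step 2: every grid contains a jump.} There is $M_0$ such that, for $M\ge M_0$ and $u\in B$, the grid of spacing $1/M$ in $I$ has an edge $vv'$ with
\begin{equation}\label{eq:jump}
d\big(T(\gamma(v)+u),T(\gamma(v')+u)\big)>r_0.
\end{equation}
Suppose not, and let $\tau$ be the multilinear interpolation, in the Banach space, of the values $T(\gamma(v)+u)$. On each grid cube $\tau$ stays within $\kappa r_0=\delta/4$ of each vertex value, so $\tau(I)$ lies within $\delta/2$ of $K$. Choose $M_0$ so that $f$ varies by at most $\delta/4$ on each boundary cell. Then $\|\tau-f\|\le3\delta/4$ on $\partial I$. Applying $R$ to $\tau$ and to the linear homotopy from $f$ to $\tau|_{\partial I}$ yields an extension of $f$ within $U$, a contradiction.

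\emph{Step 3: counting.} For an integer $1\le k\le\sqrt n$ put $M=M_0\lceil\sqrt n/k\rceil$, and divide every grid edge into $k$ equal steps. The resulting set $V$ of points has $|V|\le Cn^{\kappa/2}k^{1-\kappa}$. Each step has length at most $n^{-1/2}$, so its endpoints give parameters $\theta,\theta'\in\Theta_0$ with
\[
\mathrm{KL}(P_\theta^{\otimes n},P_{\theta'}^{\otimes n})\le n\sum_i\frac{(\theta_i-\theta_i')^2}{\theta_i'}\le C.
\]
For a function $\ell\ge0$ let $h(\theta)=\EE_{P_\theta}\ell(d(\hat P_n,T(\theta)))$. The inequality $\int\min(\dif\mu,\dif\mu')\ge\frac12e^{-\mathrm{KL}(\mu,\mu')}$ \citep[Lemma~2.6]{tsybakov2009} gives
\[
h(\theta)+h(\theta')\ge c\inf_{x\in\XC}\big[\ell(d(x,T(\theta)))+\ell(d(x,T(\theta')))\big].
\]
For \eqref{eq:low1} take $\ell=\mathbf 1_{(r_0/2,\infty)}$ and $k=1$. The infimum is then at least $1$ on the edge \eqref{eq:jump}. For \eqref{eq:low2} take $\ell=(\cdot-s)_+$ and $k=\lfloor r_0/(4s)\rfloor$. The infima along the $k$ steps of that edge then sum to at least $r_0-2sk\ge r_0/2$. In both cases $\sum_{v\in V}h(\gamma(v)+u)\ge c$ for every $u\in B$. Integrating over $u$ gives
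\[
\int_{\Theta_0}h(\theta)\,\dif\theta\ge c/|V|\ge c\,n^{-\kappa/2}k^{\kappa-1},
\]
with constants that do not depend on $Z$. Since $\EE\min_{\Theta_0}\pi_Z>0$, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Almost sure uniqueness follows from Proposition~\ref{prop:iso} by letting $\eps\to0$, and the lower bound is \eqref{eq:low1}. For the upper bound put $\Delta_n=\|F_{P_n}-F_P\|_\infty$ and $b_n=e_n+n^{-1/2}$. By McDiarmid's inequality, $\PP(\Delta_n\ge lb_n\mid P)\le e^{-2l^2}$ for all integers $l\ge0$. Both $\bar P_n$ and $\bar P$ lie in $\mf_{2\Delta_n}(P)$. Splitting according to $lb_n\le\Delta_n<(l+1)b_n$ and using Proposition~\ref{prop:iso}, we get for every positive integer $q\le\kappa$
\begin{equation}\label{eq:upper}
\PP\big(d(\bar P_n,\bar P)>r\big)\le\sum_{l\ge0}e^{-2l^2}\,\Pi\big(\diam\mf_{2(l+1)b_n}(P)\ge r\big)\le C\big(e_n+n^{-1/2}\big)^q .
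\end{equation}
Assumption~(E) completes the proof.
\end{proof}

\section{Fast and Slow Means: Examples}\label{sec:ex}

The following table collects the indices computed in this section. Unless stated otherwise, $\YC=\XC$ and $D_x=\delta_x$.

\begin{center}
\begin{tabular}{llc}
\hline
mean & space & $\kappa$\\
\hline
extrinsic & sphere $\SSS^m$ & $m+1$\\
extrinsic & tori, $SO(m)$, real Grassmannians & $2$\\
intrinsic & compact symmetric spaces & $1$\\
Procrustes & planar shapes & $3$\\
Procrustes & shapes in dimension $m\ge3$ & $1$\\
diffusion, any fixed time & compact symmetric spaces & $1$\\
Wasserstein & measures on a compact subset of $\RR^m$ & $\infty$\\
\hline
\end{tabular}
\end{center}

\subsection{Extrinsic Means on Manifolds}

Round spheres, products of circles, $SO(m)\subset\RR^{m\times m}$ for $m\ge2$, and Grassmannians embedded as projection matrices are extrinsically symmetric. By Theorem~\ref{thm:sym} their extrinsic means have index $\kappa(\XC)$, the largest possible for any loss. They also satisfy Assumption~(S). The average mean squared error is thus of order $1/n$ on $\SSS^m$ for $m\ge2$, and of order $n^{-1}\log n$ for circular, axial and rotational data. In contrast, $SU(3)$ is not a symmetric R-space, so every invariant mean on it has index $1$, although $\kappa(SU(3))=4$.

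\subsection{Intrinsic Means on Manifolds}

For $p>0$ the function $d^p(\cdot,y)$ is not differentiable at a point farthest from $y$, because it has a maximum there and nonzero slope along a minimizing geodesic. So $\rho=d^p$ is not of the form \eqref{eq:extr}, and intrinsic means and medians on compact symmetric spaces have index $1$. By Theorem~\ref{thm:main}, every estimator of them has average mean squared error at least $cn^{-1/2}$.

\subsection{Procrustean Means for Shape Spaces}

The space $\Sigma_m^k$ of shapes of $k>m$ landmarks in $\RR^m$ is the unit sphere of $\RR^{m\times(k-1)}$ modulo $SO(m)$. The full Procrustes mean \citep{dm2016} has the loss
\[
\rho([x],[y])=1-\Big(\max_{g\in SO(m)}\tr(x^Tgy)\Big)^2 .
\]
The space is triangulable and the loss is Lipschitz, so Assumption~(E) holds.

\begin{proposition}\label{prop:proc}
The full Procrustes mean has index $3$ for $m=2$ and index $1$ for $m\ge3$.
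\end{proposition}

Gross errors in the mean shape therefore have probability of order $n^{-3/2}$ in the plane and of order $n^{-1/2}$ in space.

\subsection{Diffusion Means on Manifolds}

Diffusion means use the loss $\rho=-\log p_t$, where $p_t$ is the heat kernel at time $t>0$. \citet{heh2024} expected them to be honest on compact symmetric spaces, and noted that they seem less prone to non-uniqueness for large $t$.

\begin{proposition}\label{prop:diff}
On every compact connected symmetric space and for every $t>0$, the diffusion mean is honest, satisfies Assumption~(S), and has index $1$.
\end{proposition}

Its average mean squared error is thus of exact order $n^{-1/2}$. A large fixed diffusion time can improve the constant, but it does not change the exponent.

\subsection{Wasserstein Barycenters on Euclidean Spaces}

Let $\XC=\YC=\PC(\Omega)$ for a compact set $\Omega\subset\RR^m$, with $d=W_2$ and $\rho=W_2^2$. This loss is convex under mixtures, so all sublevel sets are convex and $\kappa=\infty$. The logarithmic covering numbers of $\XC$ at scale $\eps$ are polynomial in $1/\eps$, so a union bound gives $e_n\le Cn^{-a}$ for some $a>0$. The bound \eqref{eq:upper} does not use Assumption~(E). Hence gross errors have probability smaller than any power of $n$, even though barycenters can be non-unique for $m\ge2$.

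\section{Discussion}\label{sec:disc}

Means that are equally hard to estimate in the worst case can differ greatly on average, and the difference is captured by one integer. The empirical mean is rate optimal in all cases, so the exponent can only be improved by changing the loss. To show that a loss has the slowest rate it is enough to exhibit one data set with a strict local minimizer that is not global. On spheres, tori, rotation groups and planar shape spaces, the classical extrinsic means have the best exponent that any loss can have.

Our results concern exponents. The constants depend on the prior, and they may be very small if it favors concentrated populations. Two questions remain open. The first is whether Theorem~\ref{thm:surf} holds for merely continuous losses. The second is which closed manifolds, beyond the spaces treated here, carry a loss with $\kappa(\rho)=\kappa(\XC)$.

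\appendix
\section{Deferred Proofs}

We repeatedly use one observation. If a continuous function $F$ on a closed manifold has connected open sublevel sets, then its closed sublevel sets are connected too, being decreasing intersections of the continua $\overline{\{F<t\}}$. Consequently every strict local minimizer of $F$ is its unique global minimizer.

\begin{proof}[Proof of Example~\ref{ex:prior}]
Use the partition $\mathcal A_l$, and let $Z$ be $W$ without its $l$-th summand. Then $Z$ determines $Q_i=P(\cdot\mid A_i)$. Given $Z$, the vector $v=(\log(\theta_i/\theta_N))_{i<N}$ is Gaussian with a fixed nondegenerate covariance and a mean $\mu$ with $|\mu|\le C(1+\|Z\|_\infty)$. Up to a constant, $\pi_Z(\theta)$ is the density of $v$ divided by $\prod_i\theta_i$. Since $1/\min_i\theta_i\le Ne^{2|v|}$, the supremum in \eqref{eq:prior} is at most $Ce^{C|\mu|}$. This is integrable, because Gaussian concentration gives, for every $a>0$,
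\[
\EE e^{a\|Z\|_\infty}\le\prod_l\exp\Big(a\sigma_l\sqrt{2\log(2|\mathcal A_l|)}+a^2\sigma_l^2/2\Big)<\infty.\qedhere
\]
\end{proof}

Theorems~\ref{thm:moments} and~\ref{thm:surf} both rest on a finite-dimensional form of honesty.

\begin{lemma}\label{lem:fin}
Under Assumption~(S) there is $c>0$ such that the following holds for all sufficiently fine partitions and all $Q_1,\dots,Q_N$.
\begin{enumerate}
\item[(i)] For each $x$, the map $J_x\colon H\to T_x^*\XC$, $u\mapsto(\dif F_u)_x$, is onto, with singular values at least $c$.
\item[(ii)] There is a smooth map $w\colon\XC\to\Theta$ such that $\varphi_x:=F_{w(x)}-F_{w(x)}(x)\ge c\,d^2(\cdot,x)$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $x\mapsto F_{D_x}$ is continuous into $C^2(\XC)$. By compactness there are $c,\delta>0$ such that $\|F-F_{D_x}\|_{C^2}<\delta$ and $\dif F_x=0$ imply $F-F(x)\ge c\,d^2(\cdot,x)$. For a unit vector $v$ and $x'=\exp_x(tv)$, Taylor's formula gives, uniformly in $x$ and $v$,
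\[
(\dif F_{D_{x'}})_x=-t\Hess_xF_{D_x}(v,\cdot)+o(t).
\]
Fix a small $t$. The functions $F_{D_{x'}}$ are then within $\delta/2$ of $F_{D_x}$, and the convex hull of their differentials at $x$ contains a ball about $0$ of some radius $2c'$ that does not depend on $x$. For a fine partition, every Fr\'echet function has $C^2$-distance less than $\min(\delta,c')/2$ from some $F_\theta$ with $\theta\in\Theta$. Hence $\theta\mapsto(\dif F_\theta)_x$ maps the convex set $\{\theta\in\Theta:\|F_\theta-F_{D_x}\|_{C^2}<\delta\}$ onto a set containing the ball of radius $c'$ about $0$.

This proves (i), and it shows that the convex set
\[
W_x=\{\theta\in\Theta:\|F_\theta-F_{D_x}\|_{C^2}<\delta,\ (\dif F_\theta)_x=0\}
\]
is nonempty. By (i), each element of $W_x$ extends to a smooth local section of $x'\mapsto W_{x'}$. A partition of unity gives $w$.
\end{proof}

We write $g_x=\Hess_x\varphi_x$, which is a Riemannian metric. By (i) and Sard's theorem, $F_\theta$ is a Morse function for almost every $\theta$.

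\begin{proof}[Proof of Theorem~\ref{thm:moments}]
For the lower bound, insert \eqref{eq:low2} into the identity $a^p=p(p-1)\int_0^\infty s^{p-2}(a-s)_+\dif s$. This gives
\[
\EE[d^p(\hat P_n,\bar P)]\ge c\,n^{-\kappa/2}\int_{r_0/(4\sqrt n)}^{r_0/4}s^{p-1-\kappa}\,\dif s,
\]
which has the stated order.

For the upper bound let $\Lambda(P)$ be the largest constant with $F_P-F_P(\bar P)\ge\Lambda(P)\,d^2(\cdot,\bar P)$. We claim that
\begin{equation}\label{eq:var}
\Pi(\Lambda(P)\le\eps)\le C\eps^\kappa\qquad\text{for all }\eps>0.
\end{equation}
To see that this suffices, note that $\Lambda(P)\,d(\bar P_n,\bar P)\le\|\dif(F_{P_n}-F_P)\|_\infty$. The right-hand side is the supremum of an empirical process over a bounded class that is Lipschitz in a parameter from the unit tangent bundle. It is therefore sub-Gaussian at scale $n^{-1/2}$, uniformly in $P$. The splitting used in \eqref{eq:upper} yields $\PP(d(\bar P_n,\bar P)>r)\le C(r\sqrt n)^{-\kappa}$ for all $r>0$. Integrating $pr^{p-1}\min\{1,C(r\sqrt n)^{-\kappa}\}$ over $0<r<\diam\XC$ gives the theorem.

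To prove \eqref{eq:var}, take a partition from Definition~\ref{def:prior} to which Lemma~\ref{lem:fin} applies, and let $\eps<1/4$. By \eqref{eq:prior} it suffices to show, uniformly in $Q_1,\dots,Q_N$, that
\[
\vol\{\theta\in\Theta:\min\nolimits_i\theta_i>2\eps,\ \Lambda(P_\theta)<c\eps\}\le C\eps^\kappa,
\]
where $c$ is the constant of Lemma~\ref{lem:fin}.

\emph{The case $\kappa=1$.} The concave function $\theta\mapsto\min F_\theta$ is differentiable almost everywhere on $\Theta$. At such a point $j$ is constant on $\mf(P_\theta)$. Then so is every $F_{\theta'}$ with $\theta'\in\Theta$, and Lemma~\ref{lem:fin}(ii) shows that the mean is unique. Hence the open set $\Theta_*$ of parameters with a unique and nondegenerate minimizer $T(\theta)$ has full measure, and $T$ is smooth on it. Consider
\[
\Psi\colon\Theta_*\to\Theta,\qquad\Psi(\theta)=(1-\eps)\theta+\eps\,w(T(\theta)),
\]
which is the perturbation of \citet{heh2024} with $P_{w(x)}$ in place of $\delta_x$. The mean of $P_{\Psi(\theta)}$ is again $T(\theta)$, so $\Psi$ is injective, and $\Lambda(P_{\Psi(\theta)})\ge c\eps$. Put $x=T(\theta)$ and $S=\Hess_xF_\theta$. Implicit differentiation gives $\dif T=-S^{-1}J_x$ and $J_x\,\dif w=-g_x$. Therefore
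\[
\det\dif\Psi=(1-\eps)^{N-1}\det\Big(\mathrm{Id}+\frac{\eps}{1-\eps}S^{-1}g_x\Big)\ge(1-\eps)^{N-1}.
\]
The complement of $\Psi(\Theta_*)$ in $\Theta$ thus has volume at most $N\eps\vol\Theta$.

\emph{The case $\kappa\ge2$.} No $F_\theta$ with $\theta\in\Theta$ has a nondegenerate critical point of Morse index $i$ with $1\le i\le\kappa-2$. Indeed, such a point would persist for a nearby Morse function. Its sublevel sets $U_-\subset U_+$ just below and above the critical value would have $H_i(U_+,U_-)\ne0$. This is impossible, since both are nonempty and $(\kappa-2)$-connected.

If $x$ is a critical point of $F_\theta$, let $\lambda(x,\theta)$ be the least eigenvalue of $\Hess_xF_\theta$ relative to $g_x$. Define
\begin{align*}
K_x&=\{\theta\in\Theta:(\dif F_\theta)_x=0,\ \lambda(x,\theta)\ge0\},\\
B_x&=\{\theta\in K_x:\min\nolimits_i\theta_i>2\eps,\ \lambda(x,\theta)\le\eps\}.
\end{align*}
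Let $\theta\in K_x$ with $\min_i\theta_i>2\eps$. For $0\le t\le2\eps$ the vector $\theta^t=(\theta-tw(x))/(1-t)$ lies in $\Theta$, and $F_{\theta^t}$ is critical at $x$ with Hessian $(\Hess_xF_\theta-tg_x)/(1-t)$.

If $\theta\notin B_x$, then $x$ is a strict local minimizer of $F_{\theta^\eps}$, hence a global one. As $F_\theta=(1-\eps)F_{\theta^\eps}+\eps F_{w(x)}$, we obtain $\Lambda(P_\theta)\ge c\eps$. Every $\theta$ lies in some $K_x$, so it remains to bound the volume of $\bigcup_xB_x$.

If $\theta\in B_x$, take $t$ slightly larger than $\lambda(x,\theta)$. Then $x$ is a nondegenerate critical point of $F_{\theta^t}$ whose Morse index is the multiplicity of $\lambda(x,\theta)$. This multiplicity is therefore at least $\kappa-1$, so $|\det\Hess_xF_\theta|\le C\eps^{\kappa-1}$ on $B_x$. The set $K_x$ is bounded and convex, of dimension $N-1-\dim\XC$. The homothety with center $w(x)$ and ratio $1-2\eps$ maps it into $K_x\setminus B_x$, so $B_x$ has measure at most $C\eps$ in that dimension. The area and coarea formulas, applied to the two projections of $\{(x,\theta):(\dif F_\theta)_x=0\}$, now give
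\[
\vol\Big(\bigcup_xB_x\Big)\le\int_\XC\int_{B_x}\frac{|\det\Hess_xF_\theta|}{\sqrt{\det J_xJ_x^T}}\,\dif\theta\,\dif x\le C\eps^\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Suppose first that \eqref{eq:extr} holds. Since $\iota(\XC)$ lies in a sphere, every Fr\'echet function is a height function $\langle a,\iota\rangle$ plus a constant. Compact extrinsically symmetric submanifolds are tight \citep{tk1968,ferus1980,ferus1982}: every height function that is a Morse function has exactly $\dim H_i(\XC;\ZZ_2)$ critical points of Morse index $i$. Such a function has one local minimum and, by the Hurewicz theorem, no critical points of Morse index $1,\dots,\kappa(\XC)-2$. Its nonempty regular sublevel sets are therefore $(\kappa(\XC)-2)$-connected. Morse functions are dense among height functions, so every compact subset of $\{F_P<t\}$ lies in such a sublevel set contained in $\{F_P<t\}$. Hence $\kappa(\rho)=\kappa(\XC)$.

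Conversely, suppose $\kappa(\rho)\ge2$. Let $G$ be the closure of the group generated by the geodesic symmetries. It is a compact Lie group that acts transitively and preserves $\rho$. Any two points are exchanged by a geodesic symmetry, so $\rho$ is symmetric. The operator $\KC h=\int\rho(\cdot,y)h(y)\,\dif y$ on $L^2(\XC)$, with normalized volume, is thus compact, self-adjoint and $G$-equivariant, and it preserves the constants. Let $L$ be the algebraic sum of its eigenspaces for nonzero eigenvalues within the functions of mean zero. These eigenspaces are finite-dimensional and $G$-invariant, so they consist of smooth functions.

Each $f\in L$ equals $\KC h$ for some $h\in L$. For small $\eps>0$ the measure $\dif P=(1+\eps h)\,\dif y$ has $F_P=\mathrm{const}+\eps f$. So every $f\in L$ has connected sublevel sets.

The space $L$ separates points: if all its members agree at $x$ and $x'$, then $\rho(x,\cdot)-\rho(x',\cdot)$ is orthogonal to all eigenfunctions of $\KC$ and vanishes, and honesty gives $x=x'$. Next, the differentials of $L$ span every cotangent space. Otherwise all of them would vanish on some vector $v\ne0$, and invariance under the transvections along the geodesic with direction $v$ would make $L$ constant on that geodesic. By homogeneity, finitely many eigenspaces suffice for spanning. By Sard's theorem, some $f_0\in L$ then has a nondegenerate minimum, at a point $o$ say.

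Let $f\in L$ have vanishing differential and Hessian at $o$. For every $t\in\RR$ the function $f_0+tf$ has a strict local, hence global, minimum at $o$. So $f$ is constant, and $f=0$. It follows that $L$ is finite-dimensional. It also follows that the space $L^-$ of functions in $L$ that are odd under the symmetry $s_o$ has dimension at most $\dim\XC$, since odd functions have vanishing Hessian at $o$.

Define $e\colon\XC\to L$ by $\langle e(x),f\rangle=f(x)$. It is an equivariant embedding, so $\dif e(T_o\XC)\subseteq L^-$, and equality holds by dimension. With $A=-\KC|_L$ we have $\rho(x,y)=\mathrm{const}-\langle e(x),Ae(y)\rangle$. As $\rho(y,y)$ is constant,
\[
0\le\rho(x,y)-\rho(y,y)=\tfrac12\big\langle e(x)-e(y),A(e(x)-e(y))\big\rangle .
\]
Thus $A$ is positive semidefinite on $L^-$. Every eigenspace of $A$ is $G$-invariant, so it contains a function that is not critical at $o$, together with the nonzero odd part of that function. All eigenvalues of $A$ are therefore positive, and \eqref{eq:extr} holds with $\iota=(A/2)^{1/2}e$. Finally, $s_o$ acts on $L$ as an orthogonal involution that preserves $\iota(\XC)$, fixes $\iota(o)$, and has the tangent space $L^-$ as its $(-1)$-eigenspace. By homogeneity, $\iota(\XC)$ is extrinsically symmetric.
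\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surf}]
Let $\XC$ be a closed orientable surface of positive genus, and suppose $\kappa(\rho)\ge2$. We show that its Euler characteristic $\chi(\XC)$ vanishes.

Apply Lemma~\ref{lem:fin}. Let $L$ be the span of $1,F_{Q_1},\dots,F_{Q_N}$, and let $\CC\subseteq L$ be the open convex cone of the functions $F_u+\mathrm{const}$ with all $u_i>0$. Its members have connected sublevel sets, and it contains every $\varphi_x$. We call the set $\mf(F)$ of minimizers of $F\in\CC$ a \emph{face}. Faces are connected and have the following properties.
\begin{enumerate}
\item[(a)] If $F\in\CC$ is critical at $x$ with positive semidefinite Hessian, then $x\in\mf(F)$. Indeed, $x$ is a strict local minimizer of $F+t\varphi_x$ for all $t>0$. If the Hessian is positive definite, then $\mf(F)=\{x\}$.
\item[(b)] If $G\in L$ has vanishing differential and Hessian at $x$, then $G$ is constant on every face $\mf(F)$ through $x$. To see this, apply (a) to $F\pm tG$ for small $t$. In particular, if moreover $G\in\CC$, then $\mf(G)$ contains every face through $x$.
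\item[(c)] For $G\in L$ and $a\in\RR$ the set $\mf(F)\cap\{G\le a\}$ is connected. It is the decreasing intersection, as $t\to\infty$, of the connected compact sets $\{t(F-\min F)+G\le a\}$.
\end{enumerate}

\emph{Step 1: if $\Hess_xF$ has rank one at some $x\in M=\mf(F)$, then $M$ is a smooth simple closed curve.} Choose coordinates $(u,v)$ centered at $x$ such that $\partial_u$ spans the kernel. In a suitable small box $B$ we have $\partial_v^2F\ge c>0$, and $\{\partial_vF=0\}$ is a smooth arc $\Gamma$, a graph over $u$, that contains $M\cap B$.

We have $M\ne\{x\}$. Otherwise, for small $t>0$, the sublevel set $\{F-t\varphi_x<F(x)\}$ would lie in $B$, miss the segment $u=0$, and have points on both sides of it. So $x$ is not isolated in $M$, and by (c) the set $M\cap\{\varphi_x\le\eps\}$ is a nontrivial subarc of $\Gamma$ for small $\eps$. Let $z$ be an interior point of this subarc. If $G\in L$ has vanishing first and second derivatives along $\Gamma$ at $z$, then $z$ is a strict local minimizer of $(\varphi_z+tG)|_M$ for all real $t$. By (c) it is a global one, so $G$ is constant on $M$. Hence $\dim L|_M\le3$.

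Evaluation therefore embeds $M$ in an affine plane whose affine functions are the members of $L|_M$. Each $z\in M$ is an extreme point of the convex hull of $M$, because it is exposed by $\varphi_z$. By (c), each supporting line meets $M$ in a connected set of extreme points, hence in one point. So $M$ is the whole boundary of a strictly convex planar body. In particular, $M$ is a simple closed curve, and $G\in L$ vanishes on $M$ as soon as it vanishes at three points of $M$.

For $z\in M$ choose $\ell_1,\ell_2\in L$ that form coordinates centered at $z$. Since $\dim L|_M=3$, some nontrivial combination $G=a_1\ell_1+a_2\ell_2+a_3\varphi_z$ vanishes on $M$. Necessarily $(a_1,a_2)\ne0$, so $\dif G_z\ne0$. Near $z$, the curve $M$ thus coincides with the smooth curve $\{G=0\}$.

We call the faces arising in Step 1 \emph{circles}. A circle is \emph{essential} if its class in $H_1(\XC;\ZZ_2)$ is nonzero.

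\emph{Step 2: distinct circles are disjoint or cross transversally at exactly one point.} Let $a=\mf(F_a)$ and $b=\mf(F_b)$ be distinct circles through $x$. By (b), neither Hessian vanishes at $x$, so they have rank one, with kernels $T_xa$ and $T_xb$. We have $\mf(F_a+F_b)=a\cap b$. If the kernels agreed, Step 1 would make $a\cap b$ a circle, forcing $a=b$. So they differ, the Hessian of $F_a+F_b$ is positive definite, and $a\cap b=\{x\}$.

Consequently, circles that cross are essential. Moreover, distinct homologous circles are disjoint, because on an orientable surface every class has self-intersection zero.

\emph{Step 3: circles vary continuously.} Let $F_i\to F$ in $\CC$ and $x_i\to x$, where $x_i\in\mf(F_i)$, $x\in\mf(F)$, and all these Hessians have rank one. We claim that $a_i=\mf(F_i)$ is eventually a normal graph over $a=\mf(F)$ and converges to it in $C^1$.

In the box of Step 1, $a_i\cap B$ is a nonempty open and closed subset of the arc $\{\partial_vF_i=0\}$, so it is the whole arc. These arcs converge to $a\cap B$. By the three-point property, every $G\in L$ vanishing on $a$ is therefore a limit of functions $G_i\in L$ vanishing on $a_i$. Near any point of $a$ we may take $G$ with nonzero normal derivative. For large $i$, the curve $a_i$ lies in a thin tube around $a$, and by the implicit function theorem it is locally contained in a normal graph that is $C^1$-close to $a$. The normal projection $a_i\to a$ is then injective, hence bijective, which proves the claim.

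\emph{Step 4: local foliation and orthogonality.} Let $a=\mf(F)$, with $\Hess_xF$ of rank one at $x\in a$. For $x'$ near $x$, subtract from $F$ the combination of $\ell_1,\ell_2$ that makes it critical at $x'$. Then subtract the multiple of $\varphi_{x'}$ that makes the least eigenvalue of its Hessian at $x'$, relative to $g_{x'}$, zero. The result lies in $\CC$ and depends continuously on $x'$. By (a) and Steps 1 and 3, it defines a circle through $x'$ that depends $C^1$-continuously on $x'$. As $x'$ moves along the normal to $a$ at $x$, these circles are distinct and homologous, hence disjoint. By invariance of domain they fill a neighborhood of $a$, and their tangent lines form a continuous line field there.

Next let $a$ and $b$ cross at $x$. Then $g_x$ lies in the span of $\Hess_xF_a$ and $\Hess_xF_b$. Otherwise the three forms would span all symmetric forms, and adding a small combination of $F_a,F_b,\varphi_x$ to $F_a$ would produce a semidefinite Hessian of rank one with slightly rotated kernel. This would give a circle homologous to $a$ that crosses $a$, contradicting Step 2. It follows that $g_x(T_xa,T_xb)=0$.

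\emph{Step 5: circles generate $H_1(\XC;\ZZ_2)$.} Let $F\in\CC$ be a Morse function and $x$ a saddle point. For a suitable $t>0$, the Hessian of $F+t\varphi_x$ at $x$ is positive semidefinite of rank one. On the resulting circle $F=\mathrm{const}-t\varphi_x$, so $F$ restricted to it has a unique and nondegenerate maximum at $x$. This circle thus closes up the $1$-cell attached at $x$ within the part of $\XC$ below $x$. The claim follows by induction over the critical values.

\emph{Step 6: every point is a degenerate minimizer.} Fix $x$ and consider the smooth map $\XC\to T_x^*\XC$, $y\mapsto(\dif\varphi_y)_x$. It vanishes at $y=x$ with invertible derivative $-g_x$. It is not onto, so its degree modulo $2$ is zero, and it has a second zero $y\ne x$. By (a), $\Hess_x\varphi_y$ is not positive semidefinite. Hence some convex combination of $\varphi_x$ and $\varphi_y$ has a degenerate positive semidefinite Hessian at $x$, and is minimal there. All such combinations, for all $x$, lie in the compact set
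\[
\CC_0=\{t\varphi_x+(1-t)\varphi_y:x,y\in\XC,\ 0\le t\le1\}\subset\CC .
\]

\emph{Step 7: essential circles cover $\XC$.} Their union $E$ is nonempty by Step 5 and open by Step 4. To see that it is closed, let $x_i\in E$ converge to $x$, and choose $F_i\in\CC_0$ with a degenerate minimum at $x_i$. Then $\mf(F_i)$ contains an essential circle $a_i$. This follows from Step 2 if the Hessian at $x_i$ has rank one, and from (b) if it vanishes. Passing to a subsequence, we may assume that $F_i\to F\in\CC_0$ and that all $a_i$ are homologous. By Step 5 and Poincar\'e duality, some circle $b$ crosses all $a_i$.

The face $M=\mf(F)$ contains $x$, and each of its neighborhoods contains $a_i$ for large $i$. So $M$ meets $b$ and is not a point. If $M$ is a circle, then it is essential and $x\in E$. Otherwise the Hessian of $F$ vanishes at every point of $M$. By (b), $M$ then contains $b$, and hence also $a=a_1$. Take coordinates $\ell_1,\ell_2\in L$ at the crossing point of $a$ and $b$. The functions $1,\ell_1,\ell_2,F_a,F_b$ are linearly independent on $a\cup b$, so $\dim L|_M\ge5$. By (b), $G|_M$ is determined by the $2$-jet of $G$ at $x$. The Hessians of the functions in $L$ that are critical at $x$ therefore form a space of dimension at least two. This space contains $g_x$, so it contains two positive semidefinite forms of rank one with different kernels. Adding small multiples of the corresponding functions to $F$ yields two circles that cross at $x$. So $x\in E$ in this case too, and $E=\XC$.

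\emph{Conclusion.} Assign to each $x$ the unordered pair consisting of the tangent line of a circle through $x$ and its $g$-orthogonal complement. By Step 4 this does not depend on the circle and is continuous in $x$. With the complex structure defined by $g$ and the orientation, the fourth tensor power of a unit vector in either line is a nowhere vanishing section of the complex line bundle $(T\XC)^{\otimes4}$. This bundle has degree $4\chi(\XC)$, so $\chi(\XC)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proc}]
For $m=2$ the shape space is $\mathbb{CP}^{k-2}$, and $\rho=1-|x^*y|^2=\frac12|xx^*-yy^*|^2$. The embedding $[x]\mapsto xx^*$ is extrinsically symmetric, so Theorem~\ref{thm:sym} gives $\kappa=\kappa(\mathbb{CP}^{k-2})=3$.

For $m\ge3$ let $P$ be uniform on the shapes of $y_i=(m-1)^{-1/2}(\mathrm{Id}_m-e_ie_i^T\mid0)$, $i=1,\dots,m$. If $x$ has columns $x_l$, then by the Cauchy--Schwarz inequality
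\[
\Big(\max_{g\in SO(m)}\tr(x^Tgy_i)\Big)^2\le\sum_{l\le m,\ l\ne i}|x_l|^2,
\]
with equality exactly when these $m-1$ columns are orthogonal and of equal length. Averaging over $i$ gives $F_P\ge1/m$. Since $m\ge3$, equality holds exactly for $x=m^{-1/2}(O\mid0)$ with $O\in O(m)$. So $\mf(P)$ consists of two shapes, distinguished by $\det O$, and sublevel sets slightly above the minimum are disconnected.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diff}]
Write $p_t(x,y)=\sum_\lambda e^{-\lambda t}\langle z_\lambda(x),z_\lambda(y)\rangle$, where $z_\lambda(x)$ represents evaluation at $x$ on the Laplace eigenspace with eigenvalue $\lambda$. By homogeneity $|z_\lambda(x)|$ does not depend on $x$, so
\[
p_t(y,y)-p_t(x,y)=\tfrac12\sum_\lambda e^{-\lambda t}|z_\lambda(x)-z_\lambda(y)|^2 .
\]
The kernel is smooth and positive, and eigenfunctions separate points and tangent vectors. This gives honesty and Assumption~(S).

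Suppose $\kappa\ge2$. By Theorem~\ref{thm:sym} and its proof, $\log p_t(x,o)=\mathrm{const}+2\langle\iota(x),\iota(o)\rangle$ with an equivariant embedding $\iota$. Let $\tau_s$ be the transvections along a unit speed geodesic through $o$. They act orthogonally, so $\langle\iota(\tau_so),\iota(o)\rangle$ is a nonconstant finite sum $\sum_la_l\cos(\omega_ls)$ with $a_l\ge0$. Hence $h(s)=p_t(\tau_so,o)$ extends to an entire function that grows doubly exponentially along the imaginary axis.

On the other hand, $\tau_s$ is generated by a bounded vector field, which acts on the $\lambda$-eigenspace with norm at most $C\sqrt\lambda$. The eigenfunction expansion of $h$ therefore converges for all complex $s$, and
\[
|h(s)|\le\sum_\lambda e^{-\lambda t+C\sqrt\lambda|s|}\,|z_\lambda(o)|^2\le e^{C^2|s|^2/(2t)}\,p_{t/2}(o,o).
\]
This is a contradiction, so $\kappa=1$.
\end{proof}

\begin{thebibliography}{99}\small

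\bibitem[Ahidar-Coutrix et~al.(2020)]{alp2020}
Ahidar-Coutrix, A., Le~Gouic, T., and Paris, Q. (2020). Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. \emph{Probab. Theory Related Fields}, 177:323--368.

\bibitem[Arnaudon and Miclo(2014)]{am2014}
Arnaudon, M. and Miclo, L. (2014). Means in complete manifolds: uniqueness and approximation. \emph{ESAIM Probab. Stat.}, 18:185--206.

\bibitem[Banchoff(1970)]{banchoff1970}
Banchoff, T.~F. (1970). The spherical two-piece property and tight surfaces in spheres. \emph{J. Differential Geom.}, 4:193--205.

\bibitem[Bhattacharya and Patrangenaru(2003)]{bp2003}
Bhattacharya, R. and Patrangenaru, V. (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds I. \emph{Ann. Statist.}, 31:1--29.

\bibitem[Demmel(1988)]{demmel1988}
Demmel, J.~W. (1988). The probability that a numerical analysis problem is difficult. \emph{Math. Comp.}, 50:449--480.

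\bibitem[Dryden and Mardia(2016)]{dm2016}
Dryden, I.~L. and Mardia, K.~V. (2016). \emph{Statistical Shape Analysis}. Wiley, 2nd edition.

\bibitem[Eckmann et~al.(1962)]{egh1962}
Eckmann, B., Ganea, T., and Hilton, P.~J. (1962). Generalized means. In \emph{Studies in Mathematical Analysis and Related Topics}, pages 82--92. Stanford University Press.

\bibitem[Ellis(2013)]{ellis2013}
Ellis, S.~P. (2013). \emph{Singularity of Data Analytic Operations}. arXiv:1307.7624.

\bibitem[Eltzner et~al.(2023)]{ehhs2023}
Eltzner, B., Hansen, P.~E.~H., Huckemann, S.~F., and Sommer, S. (2023). Diffusion means in geometric spaces. \emph{Bernoulli}, 29:3141--3170.

\bibitem[Eltzner and Huckemann(2019)]{eh2019}
Eltzner, B. and Huckemann, S.~F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. \emph{Ann. Statist.}, 47:3360--3381.

\bibitem[Ferus(1980)]{ferus1980}
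Ferus, D. (1980). Symmetric submanifolds of Euclidean space. \emph{Math. Ann.}, 247:81--93.

\bibitem[Ferus(1982)]{ferus1982}
Ferus, D. (1982). The tightness of extrinsic symmetric submanifolds. \emph{Math. Z.}, 181:563--565.

\bibitem[Fr\'echet(1948)]{frechet1948}
Fr\'echet, M. (1948). Les \'el\'ements al\'eatoires de nature quelconque dans un espace distanci\'e. \emph{Ann. Inst. H. Poincar\'e}, 10:215--310.

\bibitem[Hotz and Huckemann(2015)]{hh2015}
Hotz, T. and Huckemann, S.~F. (2015). Intrinsic means on the circle: uniqueness, locus and asymptotics. \emph{Ann. Inst. Statist. Math.}, 67:177--193.

\bibitem[Huckemann(2011)]{huckemann2011}
Huckemann, S.~F. (2011). Intrinsic inference on the mean geodesic of planar shapes and tree discrimination by leaf growth. \emph{Ann. Statist.}, 39:1098--1124.

\bibitem[Huckemann and Lytchak(2026)]{hl2026}
Huckemann, S.~F. and Lytchak, A. (2026). Dense uniqueness and dense nonuniqueness of Fr\'echet means. arXiv:2610.11946.

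\bibitem[Hundrieser et~al.(2020)]{heh2020}
Hundrieser, S., Eltzner, B., and Huckemann, S.~F. (2020). Finite sample smeariness of Fr\'echet means and application to climate. arXiv:2005.02321.

\bibitem[Hundrieser et~al.(2024)]{heh2024}
Hundrieser, S., Eltzner, B., and Huckemann, S.~F. (2024). A lower bound for estimating Fr\'echet means. arXiv:2402.12290. Published online in \emph{Ann. Inst. Statist. Math.}, 2026.

\bibitem[Kelly(1972)]{kelly1972}
Kelly, E.~F. (1972). Tight equivariant imbeddings of symmetric spaces. \emph{J. Differential Geom.}, 7:535--548.

\bibitem[Kuiper(1970)]{kuiper1970}
Kuiper, N.~H. (1970). Minimal total absolute curvature for immersions. \emph{Invent. Math.}, 10:209--238.

\bibitem[Le~Gouic et~al.(2023)]{lprs2023}
Le~Gouic, T., Paris, Q., Rigollet, P., and Stromme, A.~J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.}, 25:2229--2250.

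\bibitem[Mulmuley et~al.(1987)]{mvv1987}
Mulmuley, K., Vazirani, U.~V., and Vazirani, V.~V. (1987). Matching is as easy as matrix inversion. \emph{Combinatorica}, 7:105--113.

\bibitem[R\"oglin and Teng(2009)]{rt2009}
R\"oglin, H. and Teng, S.-H. (2009). Smoothed analysis of multiobjective optimization. In \emph{Proc. 50th IEEE Symposium on Foundations of Computer Science}, pages 681--690.

\bibitem[Sch\"otz(2019)]{schoetz2019}
Sch\"otz, C. (2019). Convergence rates for the generalized Fr\'echet mean via the quadruple inequality. \emph{Electron. J. Stat.}, 13:4280--4345.

\bibitem[Takeuchi and Kobayashi(1968)]{tk1968}
Takeuchi, M. and Kobayashi, S. (1968). Minimal imbeddings of R-spaces. \emph{J. Differential Geom.}, 2:203--215.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van~der Vaart and Wellner(1996)]{vw1996}
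van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

\end{document}
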